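# Undecidability of Class-$\mathcal K$ Tuning for High-Order Control Barrier Functions in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter built from high-order control barrier functions (HOCBFs) needs class-$\mathcal K$ functions that keep its quadratic program feasible on the whole admissible set. For single-input linear systems with affine safety functions and linear gains, a linear program selects the final gains once the lower-order gains are fixed. We determine what happens when the lower-order functions are also free. If they may be nonlinear, the existence of a feasible tuning is undecidable. This holds for one fixed stable, controllable, single-input plant and compact polytopic safe sets with fixed constraint normals. Four constraints have relative degree two and all others have relative degree one. The result covers every class of differentiable lower-order functions that contains the class-$\mathcal K$ polynomials, and it rules out a computable degree bound for polynomial tuning. For linear gains, one input, and relative degree at most two, the problem is complete for the existential theory of the reals. It is NP-complete when there is just one lower-order gain.

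## I. Introduction

Control barrier functions (CBFs) and high-order control barrier functions (HOCBFs) convert state constraints into inequalities on the input. A quadratic program (QP) then corrects a nominal command so that these inequalities hold [2], [3]. Each inequality contains class-$\mathcal K$ functions chosen by the designer, and the usual response to a conflict is to retune them. One would like to know in advance whether retuning can succeed, or whether the safety constraints themselves must be redesigned.

Tuning has been approached through penalty parameters [3], learning [4], and sum-of-squares programming [5]. For given barriers, compatibility over a region can be certified from its vertices under suitable conditions [6]. Infeasibility intrinsic to a safe set is distinguished in [7] from infeasibility caused by its representation. The closest work is that of Mousavi, Cohen, Mestres, and Ames [1], which treats linear time-invariant (LTI) systems whose affine constraints form independent parallel families. Every single-input problem has this form. For linear gains, [1] selects the *final* gains by an exact linear program (LP) and identifies the obstructions that no final gain removes. It keeps the lower-order gains fixed. These determine the admissible set, and changing them can remove such an obstruction, as the double-integrator example of [1] shows.

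Many control problems are computationally hard [8]. In particular, verifying controlled invariance of a polytope is coNP-complete [9]. That difficulty is absent here, since with one input a given linear tuning can be checked in polynomial time [1]. In program verification, the existence of invariants of a prescribed shape is undecidable in several settings [10], [11]. Those results use discrete transitions with branching or nonlinear guards. Our plant is a single linear differential equation, and the computation is encoded in the tuning functions. To our knowledge, no hardness result for HOCBF tuning was previously available.

We consider stable, controllable, single-input LTI systems with compact polytopic safe sets and relative degrees at most two. Our results are the following.

- We show that a large class of differential inequalities between unknown class-$\mathcal K$ functions can be realized as conflicts between parallel HOCBF constraints (Theorem 1).
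- We prove that the existence of a feasible nonlinear tuning is undecidable, even for a fixed plant in which only the constraint limits vary (Theorem 4). Each instance we construct either has a strictly feasible polynomial tuning with bounded input, or has no feasible differentiable tuning even with unbounded input. Consequently, no algorithmically checkable obstruction criterion is both sound and complete.
- We prove that selecting all linear gains is $\exists\mathbb R$-complete (Theorem 6), and NP-complete when only one constraint has relative degree two (Theorem 7). Unless P = NP, the polynomial-time selection of [1] therefore does not extend to even one lower-order gain.

## II. Problem Formulation

**Notation.** Inequalities between vectors hold entry by entry, and $t_+:=\max\{t,0\}$. A class-$\mathcal K$ function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at $0$. Problem data are rational and encoded in binary. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities. It contains NP.

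The plant and the safe set are
$$
\dot x=Ax+Bu,\qquad 
\mathcal C=\{x\in\mathbb R^n: h_i(x):=a_i^\top x-b_i\ge0,\ i=1,\dots,p\}.
$$
The input is scalar and lies in $\mathcal U$, which is either $\mathbb R$ or $[-1,1]$. The relative degree of $h_i$ is $r_i=1$ if $a_i^\top B\ne0$, and $r_i=2$ if $a_i^\top B=0\ne a_i^\top AB$.

We call an instance **regular** if $A$ is Hurwitz, $(A,B)$ is controllable, $\mathcal C$ is compact with the origin in its interior, and every $r_i$ is $1$ or $2$.

A **tuning** consists of a differentiable class-$\mathcal K$ function $\alpha_i$ for each $i$ with $r_i=2$, and a class-$\mathcal K$ function $\gamma_i$ for every $i$. We call these the *lower-order* and *final* functions. The tuning is linear, or polynomial, if all its functions are. Put
$$
\psi_i:=\begin{cases}h_i,& r_i=1,\\ \dot h_i+\alpha_i(h_i),& r_i=2,\end{cases}
\qquad
\mathcal S:=\{x\in\mathcal C:\psi_i(x)\ge0\ \text{for all } i\}.
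$$
In a regular instance, the admissible set $\mathcal S$ contains a neighborhood of the origin for every tuning. Given a nominal input $u_d$, the safety filter minimizes $(u-u_d)^2$ over $u\in\mathcal U$ subject to
$$
\dot\psi_i(x,u)+\gamma_i(\psi_i(x))\ge0,\qquad i=1,\dots,p. \tag{1}
$$
The coefficient of $u$ in (1) is a nonzero constant. Each constraint is therefore a lower or an upper bound on $u$, and the filter is a scalar saturation wherever it is feasible.

A tuning is **valid** if, at every $x\in\mathcal S$, some $u\in\mathcal U$ satisfies (1). It is **strictly valid** if, at every $x\in\mathcal S$, some $u$ in the interior of $\mathcal U$ satisfies all of (1) strictly.

**Problem 1.** For a specified class of tunings, decide whether a given regular instance has a valid tuning in that class.

The simplest case shows the kind of condition that validity imposes.

**Example 1.** Let $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$, and $h=x_1$. Then $\psi=x_2+\alpha(x_1)$ and
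$$
\dot\psi=u-\alpha(x_1)\alpha'(x_1)+\alpha'(x_1)\psi .
$$
A tuning is valid exactly when $\alpha\alpha'\le1$ on $[0,\infty)$. No linear function qualifies, whereas $\alpha(s)=\sqrt{1+2s}-1$ does. In a coupled system, the available acceleration also depends on other velocities, which are limited by other class-$\mathcal K$ functions. Validity then compares different functions at different arguments.

## III. Realizing Differential Inequalities by Parallel Constraints

This section describes a class of such comparisons and builds a regular instance that enforces them. All three hardness results use this construction.

### A. Requirement Systems

Fix integers $N\ge1$ and $M\ge0$, and signs $\sigma_1,\dots,\sigma_N\in\{\pm1\}$. Let
$$
\mu_j:=4+\frac{j}{N+1},\qquad \kappa_j:=\mu_j+\frac1{\mu_j}\in(4,\,5.2).
$$
For differentiable class-$\mathcal K$ functions $\alpha_1,\dots,\alpha_N$, define
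$$
D_j(s):=\alpha_j(s)\alpha_j'(s)+s-\kappa_j\alpha_j(s).
$$
For a damped second-order system, $D_j$ plays the role of $\alpha\alpha'$ in Example 1.

A **requirement** is an inequality
$$
\sum_{j\in J}D_j(z_j)\le G(z,y,\xi), \tag{2}
$$
where $J\subseteq\{1,\dots,N\}$ has at most two elements and $G$ is the maximum of a finite list of rational affine functions on $\mathbb R^N\times\mathbb R^N\times\mathbb R^M$. Its **test points** are the points with
$$
z\in[0,120]^N,\quad \xi\in[0,1]^M,\quad y_j\le\alpha_j(z_j)\ \text{for all } j,\quad y_j=\alpha_j(z_j)\ \text{for } j\in J .
$$
A test point is a **core point** if also $z_j\le4$ and $0\le y_j\le\min\{4,4z_j\}$ for all $j$.

When $J=\{j\}$ and $G=F+z_j-\kappa_jy_j$, inequality (2) reads
$$
\alpha_j(z_j)\alpha_j'(z_j)\le F(z,y,\xi). \tag{3}
$$

A **requirement system** is a nonempty finite list of requirements whose two-element sets $J$ are distinct. For each requirement with $|J|=2$, we assume that the two indices have opposite signs, and that $G\le15$ whenever $z\ge0$ and $y\le4z$.

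### B. Construction of the Plant

The following theorem turns a requirement system into a tuning problem.

**Theorem 1 (Realization).** *From a requirement system one can compute, in polynomial time, a regular instance with exactly $N$ constraints of relative degree two and the following properties.*

*(i) If $\alpha_1,\dots,\alpha_N$ are the lower-order functions of a valid tuning for $\mathcal U=\mathbb R$, then each requirement holds at all its core points.*

*(ii) Suppose that $\alpha_j(s)\le4s$ and $D_j(s)\le7$ on $[0,120]$ for all $j$, and that each requirement holds at all its test points. Then every sufficiently large common linear final gain gives a valid tuning for $\mathcal U=[-1,1]$. If the requirements hold strictly, this tuning is strictly valid.*

*(iii) If only the constant terms of the affine pieces vary, within a given bounded range, then $A$, $B$, and the normals $a_i$ can be kept fixed.*

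*Proof.* We work with the bound $|u|\le48$ and multiply $B$ by $48$ at the end.

*Step 1: the instance.* Enlarge each $J$ to a pair $\hat J$ of indices with opposite signs by adding new *dummy* indices. Each dummy index belongs to only one requirement. Call $1,\dots,N$ the *original* indices.

The state consists of $(z_j,y_j)$ for original $j$, a scalar $\zeta_j$ for dummy $j$, and a vector $w=(e,\xi)$, where $e$ has one entry for every index. The dynamics are
$$
\begin{aligned}
\dot z_j&=-y_j,\qquad \dot y_j=z_j-\kappa_jy_j-\sigma_ju-e_j,\\
\dot\zeta_j&=\sigma_ju+e_j-\lambda_j\zeta_j,\\
\dot w_l&=-\lambda'_l\,(w_l-w_l^\circ)+\chi^l u,\qquad l=1,\dots,\dim w .
\end{aligned} \tag{4}
$$
The rates $\lambda_j,\lambda'_l$ are the distinct numbers $\Lambda+1,\Lambda+2,\dots$. The constants $\Lambda$ and $\chi\in(0,1)$ are chosen below.

Let $K\ge15$ bound every $|G|$ on $[-120,120]^{2N}\times[0,1]^M$. Put $\bar e_j=40$ for original $j$ and $\bar e_j=K+50$ for dummy $j$. Define $w^\circ$ by $e_j^\circ=\bar e_j-1$ and $\xi_l^\circ=1/2$. For indices $i,j$ of opposite signs, let $G_{ij}=G$ if $\{i,j\}=\hat J$ for some requirement, and let $G_{ij}=15$ otherwise.

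The safety constraints are
$$
z_j\ge0,\qquad \zeta_j\ge0, \tag{5}
$$
$$
|z_j-y_j/\nu|\le100\ \ \text{for }\nu\in\{\mu_j,1/\mu_j\},\qquad \zeta_j\le1, \tag{6}
$$
$$
-40\le e_j\le\bar e_j,\qquad 0\le\xi_l\le1,\qquad e_i+e_j\ge G_{ij}(z,y,\xi). \tag{7}
$$
The last condition contributes one affine constraint for each piece of $G_{ij}$. Since $\mu_j>4$, (6) implies $|z_j|,|y_j|\le120$. Thus $\mathcal C$ is compact and does not depend on $\Lambda$ or $\chi$.

*Step 2: constraints (6) and (7) cause no conflict.* Let $x\in\mathcal C$ satisfy $y\le4z$, and let $|u|\le48$.

For a constraint $h\ge0$ in (7), let $h^\circ$ be its value when $w$ is replaced by $w^\circ$. Then $h^\circ\ge1/2$. This is clear for the box constraints. For a pair containing a dummy index, $e_i^\circ+e_j^\circ\ge K+88$. For two original indices, $e_i^\circ+e_j^\circ=78$ and $G_{ij}\le15$.

By (4), $\dot h=\Lambda(h^\circ-h)+\rho_h$, where the remainder $\rho_h$ does not involve $\Lambda$. Compute a bound $K'$ on all $|\rho_h|$, valid on $\mathcal C\times[-48,48]$ for all $\chi\in(0,1)$. Choose an integer $\Lambda>\max\{2K',K+98\}$. Then $\dot h+\Lambda h>0$.

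For $h=1-\zeta_j$, we have $\dot h+\lambda_jh=\lambda_j-\sigma_ju-e_j>0$. The coordinate $\eta=z_j-y_j/\nu$ satisfies $\nu\dot\eta=\sigma_ju+e_j-\eta$, and $|\sigma_ju+e_j|\le88$. Hence $h=100\mp\eta$ satisfies $\dot h+h/\nu>0$.

For a large linear final gain, the inequalities (1) associated with (6) and (7) therefore hold strictly for all such $x$ and $u$.

*Step 3: regularity and (iii).* At $u=0$, system (4) has the equilibrium $w=w^\circ$, $y=0$, $z_j=39$, $\zeta_j=e_j^\circ/\lambda_j$. It satisfies (5)–(7) strictly. Translating it to the origin makes the dynamics linear.

The matrix $A$ is block triangular, with the distinct negative eigenvalues $-\mu_j$, $-1/\mu_j$, $-\lambda_j$, and $-\lambda'_l$. Its left eigenvectors are the linear forms $w_l$, $\zeta_j+c\,e_j$, and $z_j-y_j/\nu+c\,e_j$, for suitable constants $c$. The product of each with $B$ is a nonzero polynomial in $\chi$. The input coefficient of each constraint in (7) is also a nonzero polynomial in $\chi$, because that constraint involves $w$.

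These polynomials have polynomially many roots in total. Take the first $\chi\in\{1/2,1/3,\dots\}$ that is not a root of any of them. Then $(A,B)$ is controllable by the Hautus test. The constraints $z_j\ge0$ have relative degree two, and all others have relative degree one.

These choices take polynomial time and depend on the constant terms only through a bound on their size. This proves (iii).

*Step 4: proof of (ii).* For the constraints (5), write $\psi_j=\alpha_j(z_j)-y_j$ for original $j$ and $\psi_j=\zeta_j$ for dummy $j$. Abbreviate $D_j=D_j(z_j)$, with $D_j:=0$ for dummy $j$. Then
$$
\dot\psi_j=\sigma_ju+e_j-D_j+
\begin{cases}(\alpha_j'(z_j)-\kappa_j)\,\psi_j,& j\text{ original},\\ -\lambda_j\psi_j,& j\text{ dummy}.\end{cases} \tag{8}
$$
Let $\gamma_0$ bound the absolute values of the $y$-coefficients of all affine pieces, and fix $x\in\mathcal S$. Since $\alpha'_j\ge0$, for a large final gain it suffices to find $u$ with
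$$
\sigma_ju\ge n_j:=D_j-e_j-\gamma_0\psi_j\qquad\text{for all } j. \tag{9}
$$

Consider indices $i,j$ of opposite signs. If $\{i,j\}$ is not one of the pairs $\hat J$, then $n_i+n_j\le14-15<0$. If $\{i,j\}=\hat J$, raise $y_l$ by $\psi_l$ for each $l\in J$. This gives a test point $(z,\hat y,\xi)$, so
$$
e_i+e_j\ge G(z,y,\xi)\ge G(z,\hat y,\xi)-\gamma_0(\psi_i+\psi_j)\ge D_i+D_j-\gamma_0(\psi_i+\psi_j).
$$
Thus $n_i+n_j\le0$ in all cases. Also $n_j\le47$ for every $j$, so (9) has a solution with $|u|\le47$. If the requirements hold strictly, (9) has a strict solution with $|u|<48$. Since $y\le4z$ on $\mathcal S$, Step 2 covers the remaining constraints.

*Step 5: proof of (i).* Suppose a requirement fails at a core point $(z,y,\xi)$, and let $G$ denote its right-hand side there. Write $\hat J=\{i,j\}$, with $j$ a dummy index if $\hat J$ contains one. Complete the point to a state by setting
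$$
\zeta=0,\qquad e_i=-22,\qquad e_j=\max\{G+22,-22\},\qquad e_l=\bar e_l\ \ (l\ne i,j).
$$

This state lies in $\mathcal S$. Conditions (5), (6), and $\psi_l\ge0$ follow from the definition of a core point. We have $e_j\le\bar e_j$, because $G\le K$, and $G\le15$ if $j$ is original. Next, $e_i+e_j=\max\{G,-44\}\ge G$. Every other pair has sum at least $18$. That sum is at least $K+28$ if the pair belongs to another requirement and contains a dummy index. Hence (7) holds.

At this state $\psi_i=\psi_j=0$. By (8), adding the two corresponding inequalities (1) cancels $u$ and gives $e_i+e_j\ge D_i+D_j$, whatever the final functions are. However, $D_i+D_j>G$ by assumption. Also $D_i+D_j>-44$, since $D_l\ge-\kappa_ly_l>-21$ for $l\in J$. The filter is therefore infeasible at this state. $\square$

## IV. Undecidability of Nonlinear Tuning

We first translate the halting problem into inequalities for one function of one variable. We then apply Theorem 1.

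### A. Counter Machines and Functional Inequalities

A two-counter machine has finitely many labeled instructions of three kinds:

- increment a counter and go to $q'$;
- go to $q'$ if a counter is zero, and otherwise decrement it and go to $q''$;
- halt.

We fix a universal such machine [12]. The set of $k\in\mathbb N$ for which it halts from instruction $q_0$ with counters $(k,0)$ is complete for the recursively enumerable sets, and hence undecidable.

Encode counter values $(k_1,k_2)$ by $s=2^{-k_1}3^{-k_2}$, so that each counter corresponds to a prime $\pi\in\{2,3\}$. At each zero test, the outcome will be guessed and then checked on a separate branch. The prime encoding is due to Minsky [12], and the checking device is familiar from timed games [13].

A **position** is a pair $(q,s)$ with $s\in[0,1]$. The label $q$ is an instruction, a root label $o$, or a label $Z_P$ with $\emptyset\ne P\subseteq\{2,3\}$. The **moves** are as follows.

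| Type | Position | Successors | Applies when |
|---|---|---|---|
| start | $(o,s)$ | $(q_0,2^{-k})$ | $s=0$ |
| increment | $(q,s)$ | $(q',s/\pi)$ | $s\in[0,1]$ |
| test, zero | $(q,s)$ | $(q',s)$ and $(Z_{\{6/\pi\}},s)$ | $s\in[0,1]$ |
| test, nonzero | $(q,s)$ | $(q'',\pi s)$ and $(Z_{\{2,3\}},\pi s)$ | $s\in[0,1/\pi]$ |
| check, $\pi\in P$ | $(Z_P,s)$ | $(Z_P,\pi s)$ | $s\in[0,1/\pi]$ |
| accept | $(Z_P,s)$ | $(Z_P,1)$ | $s=1$ |

Halting instructions have no moves. A single successor is counted twice. Every move then applies on a closed interval $I$ and has two successors $(q_1,\phi_1(s))$ and $(q_2,\phi_2(s))$, with $\phi_1,\phi_2$ affine.

Let $W_0$ be the set of all positions. Let $W_{i+1}$ consist of the positions that have a move with both successors in $W_i$. These sets decrease with $i$.

**Lemma 2.** *If the machine halts on input $k$, then $(o,0)\notin W_i$ for some $i$. Otherwise, there is a set $W\ni(o,0)$ in which every position has a move with both successors in $W$.*

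*Proof.* Call $(Z_P,s)$, with $s>0$, *correct* if $1/s$ is a positive integer all of whose prime factors lie in $P$. A correct position has a move to a correct position. From an incorrect position, every move leads to an incorrect position and at least doubles $s$. An incorrect position thus lies outside $W_i$ once $2^is>1$.

At a test along the run of the machine, the true outcome gives an applicable move with a correct check position. The false outcome is either inapplicable or gives an incorrect check position.

If the run is finite, its last position lies outside $W_1$. Backward induction along the run then places each of its positions, and finally $(o,0)$, outside some $W_i$. If the run is infinite, let $W$ consist of $(o,0)$, the positions of the run, and all correct check positions. $\square$

Choose rational affine injections $\tau_q:[0,1]\to[3,4]$ with disjoint images and $\tau_o(0)=3$. We impose the following **rules** on a function $f$. The first two are
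$$
\begin{aligned}
f(t)&\ge\tfrac12f(2t-1)+\tfrac16f(3), && t\in[1,\tfrac32],\\
f(t)&\ge\tfrac12f(2t-2)+\tfrac13f(3), && t\in[\tfrac32,2].
\end{aligned} \tag{10}
$$
For each move from a label $q$ and each $s\in I$, we add
$$
f(t_0)\ge\tfrac1{16}f(t_1)+\tfrac1{16}f(t_2)+2f(t_3), \tag{11}
$$
where
$$
t_0=\tau_q(s),\qquad t_l=\tau_{q_l}(\phi_l(s))\ \ (l=1,2),\qquad t_3=\frac{t_0}{2}-\frac{t_1+t_2}{32}.
$$
Note that $t_3\in[5/4,\,29/16]\subset(1,2)$.

Allowing a zero coefficient, every rule has the form $f(t_0)\ge\sum_{l=1}^3c_lf(t_l)$. Here $0\le c_l\le2$, and the points $t_l\in[1,4]$ are affine in a parameter that ranges over a compact interval. The function $f(t)=t$ satisfies every rule with equality. Whether the rules can be satisfied with any slack depends on the machine.

**Lemma 3.** *(i) If the machine halts on input $k$, some continuous function on $[1,4]$ satisfies every rule strictly.*

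*(ii) Otherwise, no differentiable class-$\mathcal K$ function $f$ satisfies every rule in the strengthened form*
$$
f(t_0)\ge\sum_{l=1}^3c_lf(t_l)+f(t_0)f'(t_0). \tag{12}
$$

*Proof.* (i) Put $d_q^0=0$ and
$$
d_q^{i+1}(s)=\min\Big\{1,\ \min_{\text{moves from }q}\Big[\,|s-\bar s|+\tfrac1{16}\sum_{l=1}^2 d^i_{q_l}(\phi_l(\bar s))\Big]\Big\},
$$
where $\bar s$ is the point of the move's interval nearest to $s$. By induction, these functions are continuous, nonnegative, and nondecreasing in $i$. Moreover, $d^i_q(s)=0$ exactly when $(q,s)\in W_i$.

By Lemma 2, we can fix $i$ with $\delta:=d_o^i(0)>0$. Define
$$
E(\tau_q(s))=\delta-d_q^i(s),\qquad E=\delta/4\ \text{ on }[1,2],
$$
and extend $E$ continuously to $[1,4]$. Since $E(3)=0$, the rules (10) hold strictly. Since $d^i\le d^{i+1}$, every applicable move satisfies
$$
E(t_0)-\tfrac1{16}E(t_1)-\tfrac1{16}E(t_2)\ \ge\ \tfrac78\delta\ >\ \tfrac12\delta=2E(t_3).
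$$

(ii) Suppose $f$ satisfies (12), and put $E(t)=f(t)-t\,f(3)/3$. Then $E(3)=0$, and every rule gives
$$
E(t_0)\ge\sum_lc_lE(t_l)+f(t_0)f'(t_0),\qquad ff'\ge0 .
$$
By (10), $\min_{[1,2]}E\ge\frac12\min_{[1,2]}E$. Hence $E\ge0$ on $[1,2]$, and a second use of (10) gives $E\ge ff'$ there.

If $E(t)=0$ at some $t\in(1,2)$, then $t$ is an interior minimum. This gives $f'(t)=f(3)/3>0$, which contradicts $E(t)\ge f(t)f'(t)$. Thus $E>0$ on $(1,2)$.

Take $W$ from Lemma 2, and let $\underline E$ be the infimum of $E(\tau_q(s))$ over $(q,s)\in W$. It is finite, and (11) gives $\underline E\ge\underline E/8$, so $\underline E\ge0$. The rule for the start move now yields
$$
0=E(3)\ge\underline E/8+2E(t_3)>0,
$$
a contradiction. $\square$

### B. A Fixed Plant with an Undecidable Tuning Problem

The rules are linear in $f$, while the extra term in (12) is quadratic. A strict solution of the rules can therefore be scaled down until it absorbs that term. Combining this observation with Theorem 1 gives the main result.

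**Theorem 4 (Undecidability).** *There exist a single-input pair $(A,B)$, normals $a_1,\dots,a_p$, and a computable sequence of rational offset vectors $b(k)$, $k\in\mathbb N$, with the following properties. Every resulting instance is regular and has exactly four constraints of relative degree two. Moreover:*

*(i) If the machine halts on input $k$, the instance has a strictly valid tuning for $\mathcal U=[-1,1]$, with polynomial lower-order functions, linear final functions, and rational coefficients.*

*(ii) Otherwise, the instance has no valid tuning, even for $\mathcal U=\mathbb R$.*

*Proof.* Take $N=4$, $M=1$, and all signs positive. A requirement evaluates each function at only one point, so we let $\alpha_4$ play the role of $f$ and use $\alpha_1,\alpha_2,\alpha_3$ as upper bounds for it. Consider the *comparisons*
$$
\alpha_l(t)\ge\alpha_4(t)\quad(l=1,2,3,\ \ t\in[1,4]),\qquad
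\alpha_4(t_0)\ge\sum_{l=1}^3c_l\,\alpha_l(t_l)\quad\text{for each rule}.
$$
Each can be written as $\alpha_{j_0}(t_0(\xi))\ge\sum_{l\ge1}c_l\alpha_{j_l}(t_l(\xi))$ for $\xi\in[0,1]$, with distinct indices $j_l$ and affine maps $t_l$ into $[1,4]$. Its *slack* is the left side minus the right side.

For each comparison, introduce the requirement of type (3)
$$
\alpha_{j_0}(z_{j_0})\alpha_{j_0}'(z_{j_0})\le y_{j_0}-\sum_{l\ge1}c_ly_{j_l}+7\sum_{l\ge0}|z_{j_l}-t_l(\xi)|. \tag{13}
$$
For each $j$, add the requirement with $J=\emptyset$ given by
$$
0\le1-y_j+|z_j-4|. \tag{14}
$$
The input $k$ enters only through bounded constant terms in the requirement for the start move. Theorem 1 therefore gives regular instances in which only the offsets depend on $k$.

*Proof of (ii).* Suppose a valid tuning exists. We apply Theorem 1(i), setting unused coordinates of each core point to zero. Evaluating (14) at $z_j=4$, $y_j=\min\{\alpha_j(4),2\}$ gives $\alpha_j(4)\le1$.

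Consequently, $z_{j_l}=t_l(\xi)$ and $y_{j_l}=\alpha_{j_l}(z_{j_l})$ define a core point of (13). The slack of each comparison is thus at least $\alpha_{j_0}(t_0)\alpha_{j_0}'(t_0)\ge0$. In particular, $\alpha_l\ge\alpha_4$ on $[1,4]$, and $f=\alpha_4$ satisfies (12). This contradicts Lemma 3(ii).

*Proof of (i).* Extend the function from Lemma 3(i) continuously to $[0,5]$, with value zero at the origin. Approximate it uniformly by a polynomial $E$ with $E(0)=0$ that still satisfies every rule strictly. For small $\varepsilon_1>0$, the function $f(t)=t+\varepsilon_1E(t)$ has positive derivative on $[0,5]$ and satisfies every rule strictly.

For small $\varepsilon_2>0$, the functions $f_4=f$ and $f_1=f_2=f_3=(1+\varepsilon_2)f$ give every comparison a slack bounded away from zero. Set $\alpha_j=\varepsilon f_j$ on $[0,5]$. The slacks are then proportional to $\varepsilon$, whereas $\alpha_j\alpha_j'$ is proportional to $\varepsilon^2$.

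For small $\varepsilon>0$, extend $\alpha_j'$ continuously, with values in $(0,1)$ on $[5,6]$ and the value $199/200$ on $[6,120]$. If $\varepsilon$ is small enough, then:

- (a) $0<\alpha_j'(s)<1$ and $\alpha_j(s)>s-7$ on $[0,120]$, and $\alpha_j(4)<1$;
- (b) every slack exceeds $\max_j\max_{[0,5]}\alpha_j\alpha_j'$.

These conditions are open in $C^1[0,120]$. We may therefore replace $\alpha_j$ by $s\mapsto\int_0^sR_j(t)^2\,dt$, where $R_j$ is a rational polynomial uniformly close to $\sqrt{\alpha_j'}$. The new functions are rational polynomials of class $\mathcal K$ on all of $[0,\infty)$.

It remains to check the hypotheses of Theorem 1(ii). By (a), $\alpha_j(s)\le s$ and $D_j(s)\le s-\alpha_j(s)<7$ on $[0,120]$. Each $\alpha_j$ is $1$-Lipschitz there, so (14) holds strictly at its test points. For the same reason, the right side of (13) is at least the slack plus $6|z_{j_0}-t_0|$.

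If $z_{j_0}\le5$, then (13) holds strictly by (b). If $z_{j_0}>5$, its left side is less than
$$
z_{j_0}\le5(z_{j_0}-4)\le5|z_{j_0}-t_0|,
$$
so it again holds strictly. Theorem 1(ii), with a large integer final gain, completes the proof. $\square$

**Corollary 5.** *Fix $\mathcal U=\mathbb R$ or $\mathcal U=[-1,1]$, and consider the regular instances with the plant and normals of Theorem 4.*

*(i) Problem 1 is undecidable for every class of tunings that contains the polynomial tunings with rational coefficients.*

*(ii) For polynomial tunings, Problem 1 is complete for the recursively enumerable sets. No computable function of the offsets bounds the degree needed by the instances that have a valid polynomial tuning.*

*(iii) The instances without a valid tuning are not recursively enumerable. Hence no algorithmically checkable family of certificates that tuning is impossible is both sound and complete.*

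*Proof.* Parts (i) and (iii) follow from Theorem 4, since the nonhalting inputs are not recursively enumerable. For a given degree, the existence of a valid polynomial tuning is a first-order sentence over the reals, and so is decidable [14]. Trying all degrees shows recursive enumerability, and Theorem 4 gives completeness. A computable degree bound would contradict (i). $\square$

**Remark 1.** Undecidability persists if all lower-order functions are required to coincide. Omit the comparisons $\alpha_l\ge\alpha_4$ and take $\varepsilon_2=0$ in the proof.

**Remark 2.** Redesign always succeeds in these instances. The matrix $A$ has distinct negative eigenvalues, and each modal coordinate has relative degree one. Bounding these coordinates by a small constant adds $2n$ affine constraints, after which $u=0$ satisfies (1) throughout the new admissible set for large linear gains. What cannot be decided is whether redesign is necessary.

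## V. Complexity of Linear Gain Selection

We now return to the linear tunings of [1], with $\alpha_j(s)=g_js$. Then $\mathcal S=\{x:Hx\le\bar h\}$, and comparing each lower bound on $u$ with each upper bound describes the feasible states by $H'x\le\bar h'$ [1, Cor. 3]. By [1, Thm. 4], the tuning is valid exactly when
$$
YH=H',\qquad Y\bar h\le\bar h' \tag{15}
$$
for some entrywise nonnegative matrix $Y$. This system has polynomial size and degree at most two. For fixed lower-order gains, it is linear in $Y$ and the final gains.

For the reductions, note that
$$
D_j(s)=-(g_j-1/\mu_j)(\mu_j-g_j)\,s. \tag{16}
$$
The bounds $\alpha_j(s)\le4s$ and $D_j\le7$ in Theorem 1(ii) therefore hold whenever $g_j\in[1/2,2]$.

### A. Several Lower-Order Gains

**Theorem 6.** *For linear tunings and either choice of $\mathcal U$, Problem 1 is $\exists\mathbb R$-complete.*

*Proof.* Membership follows from (15). For hardness, we use the following result of [15]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $X_i=1$, $X_i+X_j=X_l$, and $X_iX_j=1$ have a common solution in $[1/2,2]^d$. We may assume $i\ne j$ in the last form.

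Take $N=2d$ and $M=0$. Give each variable an index $j$ of positive sign and an index $\bar j$ of negative sign. The intended gains are $g_j=X_j$ and $g_{\bar j}=5/2-X_j$.

We use three kinds of requirement with $J=\emptyset$. In the first, the coefficients $c_j$, $j\ge1$, are nonnegative and at most three are nonzero.

| Inequality on the gains | Function $G$ | Core point, with $y_l=g_lz_l$ |
|---|---|---|
| $\sum_jc_jg_j\le c_0$ | $c_0-\sum_jc_j(y_j-2\lvert z_j-1\rvert)$ | $z_j=1$ |
| $g_ig_j\le1$ | $z_i-y_j+2\lvert y_i-1\rvert+2\lvert z_j-1\rvert$ | $z_i=1/g_i,\ z_j=1$ |
| $(\frac52-g_i)(\frac52-g_j)\ge1$ | $\frac52-z_i-y_j+2\lvert\frac52z_i-y_i-1\rvert+2\lvert z_j-1\rvert$ | $z_i=1/(\frac52-g_i),\ z_j=1$ |

For gains in $[1/2,2]$, the condition $G\ge0$ at the listed core point is exactly the inequality in the first column. Conversely, that inequality implies $G\ge0$ at all test points, because $y_l\le g_lz_l$ gives
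$$
y_j\le g_j+2|z_j-1|,\qquad z_i\ge\frac1{g_i}-2|y_i-1|,\qquad z_i\le\frac1{\frac52-g_i}+2\big|\tfrac52z_i-y_i-1\big| .
$$

Use the first row to impose $g_l\le2$ for every index, and $g_j+g_{\bar j}\le5/2$. The bound $g_l\le2$ is forced without any prior range assumption, by the core point $z_l=1$, $y_l=\min\{g_l,3\}$.

To force $g_j+g_{\bar j}\ge5/2$, put $m_l=\mu_lz_l-y_l$ and add the requirement with $J=\{j,\bar j\}$ and
$$
G=-\frac52+\sum_{l\in J}\Big(\frac1{\mu_l}+2(1-m_l)_+\Big). \tag{17}
$$
If $z\ge0$ and $y\le4z$, then $m_l\ge0$ and $G\le15$, as required. At a test point, (16) gives $D_l=-(g_l-1/\mu_l)m_l$ for $l\in J$. At the core point $z_l=1/(\mu_l-g_l)$, $l\in J$, this requirement becomes $g_j+g_{\bar j}\ge5/2$. Conversely, for gains in $[1/2,2]$ we have $0<g_l-1/\mu_l<2$, so
$$
D_l\le-(g_l-1/\mu_l)+2(1-m_l)_+ .
$$
The requirement then holds at all test points whenever $g_j+g_{\bar j}=5/2$.

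Every valid tuning now has $g_j+g_{\bar j}=5/2$ and all lower-order gains in $[1/2,2]$. Encode the equations as follows.

- For $X_i=1$, impose $g_i\le1$ and $g_{\bar i}\le3/2$.
- For $X_i+X_j=X_l$, impose $g_i+g_j+g_{\bar l}\le5/2$ and $g_{\bar i}+g_{\bar j}+g_l\le5$.
- For $X_iX_j=1$, apply the second row to $(i,j)$ and the third row to $(\bar i,\bar j)$.

By Theorem 1, the lower-order gain vectors that extend to valid tunings are exactly those with $g_j=X_j$ and $g_{\bar j}=5/2-X_j$ for a solution $X$. $\square$

**Remark 3.** The equations $X_1X_2=1$ and $X_2+X_2=X_1$ force $g_1=\sqrt2$. A regular instance can thus have valid linear tunings but none with rational gains.

### B. One Lower-Order Gain

The valid values of a common final gain, when there are any, form a half-line [1, Prop. 5]. A lower-order gain behaves very differently. The proof below uses an idea from quadratic programming with one negative eigenvalue [16], [17]: project a polytope so that only its Boolean points reach a parabola.

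**Theorem 7.** *For linear tunings, either choice of $\mathcal U$, and regular instances with exactly one constraint of relative degree two, Problem 1 is NP-complete. Moreover, from a 3-CNF formula in $d$ variables one can construct in polynomial time such an instance whose valid lower-order gains are exactly*
$$
\Big\{\,1+3\sum_{j=1}^d4^{\,j-d-1}X_j\ :\ X\in\{0,1\}^d\text{ satisfies the formula}\Big\}. \tag{18}
$$

*Proof.* *Membership.* Increasing a final gain preserves validity, so we may require all final gains to be at least one. With slack variables, (15) becomes a system of linear equations in nonnegative unknowns, with coefficients affine in the lower-order gain $g$. If it is solvable, it has a basic solution. Guess the corresponding nonsingular submatrix.

By Cramer's rule, it remains to decide whether some $g>0$ satisfies polynomially many sign conditions on univariate polynomials of polynomial degree and coefficient length. This takes polynomial time [14].

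*Hardness.* For $X,t\in[0,1]^d$, define the linear forms
$$
\theta_0=0,\qquad\theta_j=\frac{3X_j+\theta_{j-1}}4,\qquad L=\theta_d-3\sum_{j=1}^d16^{\,j-d-1}t_j .
$$
Let $\Pi\subseteq[0,1]^{2d}$ be the polytope on which
$$
t_j\le\min\{X_j+\theta_{j-1},\ 2-X_j-\theta_{j-1}\}
$$
and the three literals of each clause sum to at least one. It contains the point with all $X_j=1/2$ and $t=0$.

Put $\omega(s)=s(1-s)$, and abbreviate $X=X_j$ and $\theta=\theta_{j-1}$. Expanding gives
$$
16\,\omega(\theta_j)=\omega(\theta)+3\omega(X)+3\big[2\omega(X)+X(1-\theta)+\theta(1-X)\big].
$$
The bracket equals both
$$
X+\theta+2X(1-X-\theta)\qquad\text{and}\qquad 2-X-\theta+2(1-X)(X+\theta-1).
$$
It is therefore at least $\min\{X+\theta,\,2-X-\theta\}$, with equality when $X\in\{0,1\}$. Iterating over $j$ shows that, on $\Pi$,
$$
L-\theta_d^2\ \ge\ 3\sum_{j=1}^d16^{\,j-d-1}\omega(X_j)\ \ge\ 0 .
$$
Thus $L=\theta_d^2$ forces all $X_j$ to be Boolean. Conversely, equality holds for every satisfying assignment when each $t_j$ is maximal.

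Define $\varphi(g)=2g-1+\max_\Pi\big(2(g-1)\theta_d-L\big)$. Then
$$
g^2-\varphi(g)=\min_\Pi\big[(g-1-\theta_d)^2+L-\theta_d^2\big],
$$
so $g^2\le\varphi(g)$ holds exactly on the set (18).

Write $\Pi=\{v:Rv\le\rho\}$ and $2(g-1)\theta_d-L=c(g)^\top v$, with $c$ affine in $g$. For $\lambda\ge0$, put
$$
\Phi(g,\lambda)=2g-1+\rho^\top\lambda+2d\,\|c(g)-R^\top\lambda\|_\infty .
$$
Since $\|v\|_1\le2d$ on $\Pi$, we have $\Phi(g,\lambda)\ge\varphi(g)$. By LP duality, equality holds at a basic optimal dual solution. Cramer's rule gives a bound $T$, of polynomial bit length, on the entries of all such solutions for $g\in[0,2]$. Let $K_0$ be a Lipschitz constant of $\Phi$ in $g$.

Take $N=1$. Impose $g\le2$ as in Theorem 6, and add the requirement of type (3)
$$
g^2z\le\Phi(y,T\xi)+(4+2K_0)\,|z-1| .
$$
Its core points with $z=1$ and $y=g$ force $g^2\le\varphi(g)$. Conversely, if $g$ belongs to (18), then $g\in[1,2)$. At every test point the right side is then at least $g^2+4|z-1|\ge g^2z$. Theorem 1 completes the proof. $\square$

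## VI. Conclusion

For single-input LTI systems with affine constraints of relative degree at most two, the difficulty of HOCBF tuning depends on which functions are free. Final linear gains are found by an LP [1]. One lower-order linear gain makes the problem NP-complete, arbitrarily many make it $\exists\mathbb R$-complete, and four nonlinear lower-order functions make it undecidable.

These are worst-case results. The plant of Theorem 4 is large enough to encode a universal machine, and no uniform feasibility margin is claimed for its tunable instances. The results therefore leave room for exact methods in low dimension, for restricted shapes such as concave functions, and for methods that seek a prescribed margin.
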